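# Blind ChoiceRank: Identifying the Network Itself from Node Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** ChoiceRank recovers transition probabilities from node traffic when the graph and its edge weights are known. We show that this knowledge can be dispensed with when traffic is recorded over several periods during which preferences fluctuate. Neither the fluctuations nor their distribution need be known. If the fluctuations at the two ends of each possible link are uncorrelated, node traffic identifies the graph and all its weights. The same holds if users enter the network independently of their preferences and entries are counted. In the first case, with bounded and nondegenerate fluctuations and enough traffic, a convex program recovers the edge flows to relative error $\varepsilon$ from $O(d^2\log n/\varepsilon^2)$ periods, on every $n$-node network of arboricity $d$. This number of periods is minimax optimal. A message-passing algorithm attains the bound, with an iteration count that does not depend on the connectivity of the network.

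## 1 Introduction

A website publishes the traffic of each of its pages every day. It does not say which links were followed, or even which links exist. We would like to know how its users move from page to page.

Kumar et al. (2015) and Maystre and Grossglauser (2017) solve this problem when the network is given. In their model, a user follows a link with probability proportional to the weight of the link times the strength of its target, in accordance with Luce's (1959) axiom. Node traffic then determines the transition probabilities. But everything specific to a link is contained in its weight, and the weights have to be supplied. One must either set them all equal or estimate them from the edge-level data that the method was meant to replace.

Repeated observations do not obviously help. Preferences change from day to day, so each day adds as many unknowns as it adds observations. Indeed, every positive weight matrix can be rescaled to match the arrivals and departures of every day exactly.

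We show that an exogeneity condition on the changes removes this ambiguity. Our contributions are as follows.

1. **Identification.** If node effects are uncorrelated across candidate links, traffic alone identifies the weights whenever traffic together with the effects would do so (Theorem 1). A second result covers independent users who walk on an arbitrary directed graph, with entries independent of preferences (Theorem 2). Both results hold at any traffic volume.

2. **Optimal rates.** For uncorrelated effects, we bound the error of a convex estimator on every network (Theorem 3) and prove a matching minimax lower bound (Theorem 4). As a consequence, logarithmically many stationary distributions reveal the transitions of a walk on an unknown sparse undirected graph (Corollary 1).

3. **Scalable inference.** A variant of ChoiceRank that also updates the weights attains the error bound (Theorem 5). For fixed accuracy, arboricity and fluctuation size, it needs $O(\log n)$ iterations.

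The rates concern the total error over all edges, not exact recovery of each edge. For the model of Theorem 2 we prove identification only.

**Organization of the paper.** Section 2 defines the model and Section 3 discusses earlier work. Section 4 states the statistical results, and Section 5 gives the algorithm. Section 6 concludes. The proofs are in the appendices.

## 2 Network Choice Model with Changing Preferences

In the weighted network choice model, a user who leaves node $i$ moves to node $j$ with probability

$$p_{ij}=\frac{w_{ij}\lambda_j}{\sum_k w_{ik}\lambda_k}. \tag{1}$$

Here $\lambda_j>0$ is the strength of $j$, and $w_{ij}=0$ if the link is absent. Since our weights are arbitrary, (1) can be any Markov chain. The expected flow from $i$ to $j$ is $\gamma_iw_{ij}\lambda_j$, where $\gamma_i$ is the expected number of departures from $i$ divided by $\sum_kw_{ik}\lambda_k$. We keep $w$ fixed and let $\gamma$ and $\lambda$ change between periods.

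We use one notation for directed and undirected networks. Let $A$ be a set of $N\ge2$ *counters*, and let $\mathcal S$ be a known set of unordered pairs of distinct counters, the *candidate links*. A *flow* is a vector $x\in\mathbf R_{\ge0}^{\mathcal S}$. We write $|x|$ for the sum of the entries of a nonnegative vector, and

$$(\partial x)_a=\sum_{b:\,ab\in\mathcal S}x_{ab},\qquad (x\circ u)_{ab}=x_{ab}u_au_b .$$

The network is an unknown nonzero flow $w$, and its graph is the support of $w$. Period $t=1,\dots,K$ has unobserved *effects* $u^t\in\mathbf R_{>0}^A$ and expected flow $f^t=w\circ u^t$. The realized flow $c^t$ vanishes wherever $w$ does. We observe only the traffic

$$y^t=\partial c^t .$$

Traffic is *exact* if $c^t=f^t$. It is *Poisson* if, given $u^t$, the $c^t_e$ are independent Poisson variables with means $f^t_e$. A bar or the symbol $\operatorname{avg}$ denotes the average over periods.

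Our main condition is

$$\mathbf E[u_au_b]=1\quad\text{for all }ab\in\mathcal S. \tag{U}$$

If the effects are uncorrelated across each candidate link, (U) holds once their means are absorbed into $w$. Under (U), $w$ is the mean flow.

**Directed networks.** Each node has a departure counter with effect $\gamma_i$ and an arrival counter with effect $\lambda_i$. If the graph is unknown, $\mathcal S$ contains all departure–arrival pairs, with or without loops. Condition (U) allows any dependence among the $\gamma_i$ and any dependence among the $\lambda_j$. It describes elastic demand, in which a page sends out more users when its links become more attractive.

**Undirected networks.** If $w$ is symmetric and has no loops, the stationary walk (1) crosses edge $ij$ with frequency $w_{ij}\lambda_i\lambda_j/Z$, where $Z=|w\circ\lambda|$. One counter per node suffices, and $\mathcal S$ can contain all pairs. If the total volume is proportional to $Z$, pairwise uncorrelated strengths give (U). Section 4.4 treats the case where only the stationary distribution is reported.

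**Route choice.** Order the nodes and give them independent positive rewards with finite means. Suppose that each increasing path is used in proportion to the product of its link weights and node rewards. For $i<j$, the flow from $i$ to $j$ is $\gamma_iw_{ij}\lambda_j$, where $\gamma_i$ sums over the paths ending at $i$ and $\lambda_j$ over the paths starting at $j$. These sums involve disjoint sets of rewards, so they are independent.

## 3 Related Work

Two papers are closest to ours. Chang et al. (2024) study the directed Poisson model above and infer the flow of each period from its marginals. Their method takes the time-aggregated network as input. They introduce the empirical counterpart of (U), call it stationarity, and report that it holds approximately on real data. We show that under (U) the aggregated network need not be observed.

Mascherpa et al. (2025) propose, for estimating a fixed Markov chain from aggregate data, the convex program that we denote by $F_\infty$. They characterize when its solution is unique and give a convergent proximal algorithm. Their dual constraints are a one-sided empirical form of (U). Their spanning condition for uniqueness needs at least $n$ observations, and they assess statistical accuracy numerically. The program is theirs. To our knowledge, its validity under unobserved changes in preferences and its error bounds are new.

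**Chains from aggregate data.** Qu et al. (2023) relate ChoiceRank to Sinkhorn's matrix scaling, in which the matrix is known. Unknown but constant transition probabilities or route intensities can be estimated by regression or by moments (Goodman, 1953; Vardi, 1996; Bernstein and Sheldon, 2016). Pemmasani (2026) determines what the law of occupation times reveals about one fixed chain. In our setting the chain is different in every period.

**Learning graphs from node signals.** Rayas et al. (2022) recover the support of a linear network of maximum degree $d$ from $O(d^2\log n)$ samples. They assume a known input covariance, incoherence and good conditioning. We need none of these, although our conclusion is weaker than exact support recovery.

**Techniques.** Theorem 1 extends to aggregated counts the robustness of the Poisson pseudo-likelihood (Gourieroux et al., 1984). Theorem 2 begins with the moment method for random coefficients (Beran and Hall, 1992); Masten (2018) studies such coefficients in simultaneous equations. Theorem 3 uses a basic inequality as in the analysis of the lasso (Bickel et al., 2009), with nonnegativity in place of a penalty (Slawski and Hein, 2013).

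## 4 Statistical Properties

For nonnegative vectors, let

$$\mathrm{KL}(g\,\|\,x)=\sum_e\Big(g_e\log\frac{g_e}{x_e}-g_e+x_e\Big),\qquad J_y(x)=\min_{g\ge0:\ \partial g=y}\mathrm{KL}(g\,\|\,x).$$

The minimizer is the flow that ChoiceRank, without its prior, fits to traffic $y$ when given weights $x$. Direct substitution gives

$$\mathrm{KL}(g\,\|\,x\circ u)=\mathrm{KL}(g\,\|\,x)-\langle\partial g,\log u\rangle+\sum_{ab\in\mathcal S}x_{ab}(u_au_b-1). \tag{2}$$

The middle term depends on $g$ only through its traffic. This is the sufficiency property on which ChoiceRank rests. The last term has mean zero under (U). On average, therefore, candidate networks $x$ are ranked in the same way whether or not the effects are taken into account.

### 4.1 Node Traffic Identifies the Network

**Theorem 1.** *Consider two models $(w,u)$ and $(w',u')$ that satisfy (U), both with exact traffic or both with Poisson traffic. Suppose that they give the same law of $y$. Then replacing $w$ by $w'$ in the first model leaves the joint law of $(u,y)$ unchanged, and*

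$$\partial(w\circ u)=\partial(w'\circ u)\quad\text{almost surely.}$$

*In particular, $w=w'$ if every candidate link has an endpoint $a$ for which the random variables $\{u_b:ab\in\mathcal S\}$ are linearly independent.*

For a directed network, it is enough that no nontrivial linear combination of the strengths vanishes almost surely.

As an example, take two sources and two targets with equal mean traffic, where each source sends a fraction $(1+\mu)/2$ of its users to its own target. To first order, the imbalances of departures and arrivals are $X=\phi+\mu\psi$ and $Y=\psi+\mu\phi$, where $\phi$ and $\psi$ are the imbalances of the effects. Regressing $Y$ on $X$ is inconsistent in general. But if $\phi$ and $\psi$ are uncorrelated, then

$$\frac{\mu}{1+\mu^2}=\frac{\operatorname{Cov}(X,Y)}{\operatorname{Var}X+\operatorname{Var}Y},$$

which determines $\mu\in[-1,1]$.

**Remark.** The proof does not use that the members of $\mathcal S$ are pairs. Suppose that sessions visiting exactly the set of pages $e$ occur at rate $w_e\prod_{a\in e}u_a$, with independent, nonconstant effects of mean one. These products are linearly independent. Daily counts of distinct visitors per page therefore identify every $w_e$, without any Markov assumption.

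### 4.2 Inelastic Demand

Condition (U) can fail when the decision to keep browsing does not respond to the available links. The next result covers this case.

In each period, $s_i$ users enter at node $i$. Given the parameters of the period, users move independently. A user at $i$ continues with probability $q_i$ and then chooses a link according to (1). We assume that $0<q_i\le q_0$ for a constant $q_0<1$, except that $q_i=0$ at nodes with no outgoing link. The pair $(\lambda,q)$ is random, with any joint law such that $\mathbf E|\log\lambda_j|<\infty$ for all $j$. We observe the entries $s$ and the vector $v$ of total page views.

**Theorem 2.** *Suppose that $s$ is independent of $(\lambda,q)$ and that no nonzero polynomial vanishes on the support of $s$. Then the law of $(s,v)$ determines the graph, and it determines $w$ up to positive rescalings of rows and columns.*

Independent Poisson entries with positive means satisfy the support condition. The remaining ambiguity is inherent in (1), because row factors cancel and column factors can be absorbed into $\lambda$.

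The difficulty is feedback. On a graph with cycles, the traffic at a node depends on the preferences that govern the choices made there. The proof removes this dependence by a change of measure that is the same for all nodes.

### 4.3 A Convex Estimator

We return to the model of Section 2. For flows $g=(g^1,\dots,g^K)$ and $\kappa\in[1,\infty]$, define

$$F_\kappa(g)=\operatorname{avg}\mathrm{KL}(g^t\,\|\,\bar g)+\kappa\operatorname{avg}\mathrm{KL}(\partial g^t\,\|\,y^t).$$

For $\kappa=\infty$, the second term is the constraint $\partial g^t=y^t$. The function $F_\kappa$ is convex. It asks for flows that explain the traffic and differ as little as possible from one another. We call $g$ a *$\kappa$-solution* if

$$F_\kappa(g)\le\min F_\infty+3|\bar y|/\kappa .$$

We measure the error by

$$\operatorname{Err}(g)=\operatorname{avg}\|g^t-f^t\|_1 .$$

Normalizing $g^t$ at each node gives transition probabilities. Their $\ell_1$ error, weighted by the true expected traffic and averaged over periods, is at most $4\operatorname{Err}(g)$.

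**Definition (Regular effects).** Let $B\ge1$, $0<\sigma\le1$ and $\rho\ge0$. The effects are *$(B,\sigma,\rho)$-regular* if they are i.i.d. across periods and satisfy the following.

- (a) For every $a$, we have $\mathbf Eu_a=1$, $u_a\in[1/B,B]$ and $\|u_a-1\|_{\psi_2}\le B\sigma$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.
- (b) There is a symmetric matrix $\Sigma\succeq\sigma^2I$, with $\Sigma_{ab}=0$ for all $ab\in\mathcal S$, such that $\max_{a,b}|\operatorname{Cov}(u_a,u_b)-\Sigma_{ab}|\le\rho\sigma^2$.

Thus $\sigma$ is the size of the fluctuations, and $\rho$ allows (U) to hold only approximately.

Put $T=|w|$ and $h=\partial w$, and define

$$\Psi(\tau)=\sum_{ab\in\mathcal S}\min\{w_{ab},\ \tau\min(h_a,h_b)\},\qquad \delta=\operatorname{avg}J_{y^t}(f^t).$$

The function $\Psi$ charges each link at most a fraction $\tau$ of the traffic at its less visited endpoint. The quantity $\delta$ measures sampling noise and is zero for exact traffic.

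Recall that the *arboricity* of a graph is the least number of forests that cover its edges. It is at most the maximum degree, and it is at most three for planar graphs, whatever their degrees.

**Theorem 3.** *Suppose that the effects are $(B,\sigma,\rho)$-regular and that $K\ge\log N$. Let*

$$\tau_0=\rho+\sqrt{\frac{\log N}{K}},\qquad \beta=\frac1{\sigma^2}\Big(\frac{\mathbf E\delta}{T}+\frac1\kappa\Big).$$

*For every network $w$, every $\kappa$-solution $g$ and every $\tau\in(0,1]$,*

$$\mathbf E\operatorname{Err}(g)+\mathbf E\|\bar g-w\|_1\le C\Big[\Big(1+\frac{\tau_0}{\tau}\Big)\Psi(\tau)+\frac{\beta T}{\tau}\Big], \tag{3}$$

*where $C$ depends only on $B$. If the support of $w$ has arboricity at most $d$, then*

$$\frac{\mathbf E\operatorname{Err}(g)}{T}\le C\big(d\tau_0+\sqrt{d\beta}+\beta\big). \tag{4}$$

*For Poisson traffic, $\mathbf E\delta\le N\,[1+\log(1+2B^2T/N)]$.*

With exact traffic, $\rho=0$ and $\kappa=\infty$, the relative error is $O(d\sqrt{\log N/K})$, however small the fluctuations are. With Poisson traffic, the additional error is $O(\varepsilon)$ once the volume per counter exceeds $d/(\sigma\varepsilon)^2$ by a logarithmic factor.

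The bounds involve no spectral gap, mixing time or smallest weight. The program has no sparsity penalty and is not given $d$.

### 4.4 Blind Steady-State Inversion

Kumar et al. (2015) recover a walk on a known graph from its stationary distribution. In the undirected case, Theorem 3 lets us recover the graph too.

Let $w$ be a weighted undirected graph on $n$ nodes, without loops, normalized so that $|w|=1$. In period $t$, the walk (1) has edge frequencies and stationary distribution

$$f^t=\frac{w\circ\lambda^t}{|w\circ\lambda^t|},\qquad \pi^t=\frac12\,\partial f^t .$$

Let $\pi_*=\max_ih_i/2$ be the largest stationary probability when all strengths are equal.

**Corollary 1.** *Suppose that the graph has arboricity at most $d$. Suppose that the strengths are i.i.d. across periods, are independent across nodes, and satisfy condition (a). Let $\mathcal S$ contain all pairs, and set $y^t=2\pi^t$. If $K\ge\log n$ and $\kappa\ge K/\sigma^2$, every $\kappa$-solution satisfies*

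$$\mathbf E\operatorname{Err}(g)\le Cd\Big(\sqrt{\frac{\log n}{K}}+\pi_*\Big),$$

*where $C$ depends only on $B$.*

For instance, $O(\log n/\varepsilon^2)$ stationary distributions suffice for error $\varepsilon$ on any planar network in which no node carries more than a small constant times $\varepsilon$ of the traffic.

### 4.5 The Number of Periods Is Optimal

**Theorem 4.** *There are universal constants $c>0$ and $B\ge1$ with the following property. Let $n=d\ell$ with integers $d\ge1$ and $\ell\ge120$, and let $K\ge1$. For every sufficiently small $\sigma$, there are $(B,\sigma,0)$-regular effects, independent across $2n$ counters, such that every estimator based on exact traffic has*

$$\frac{\mathbf E\operatorname{Err}}{T}\ge c\min\Big\{1,\ d\sqrt{\frac{\log(n/d)}{K}}\Big\}$$

*on some bipartite network with $n$ counters on each side and maximum degree at most $d+3$. This holds even if the law of the effects is known. The same bound holds for estimating edge frequencies from stationary distributions.*

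A bipartite network can be read as a directed network on $n$ nodes or as an undirected one on $2n$ nodes. In both cases, for $d\le\sqrt n$, the term $d\sqrt{\log N/K}$ in (4) is optimal among bounds that are uniform in $\sigma$.

## 5 Inference Algorithm

Alternating minimization of $F_\infty$ requires solving $K$ matrix scaling problems per round, and these can be ill-conditioned. We avoid inner problems by applying entropic mirror descent to $F_\kappa$. The iterates keep the form $g^t=x\circ r^t$, so only $x$ and the vectors $r^t$ need to be stored.

**Algorithm 1 (Blind ChoiceRank).** The input is $\mathcal S$, the traffic $y^1,\dots,y^K$, and a finite $\kappa\ge1$.

1. Set $\theta\leftarrow1/(1+2\kappa)$ and $x_{ab}\leftarrow1/|\mathcal S|$.
2. Set $r^t_a\leftarrow\sqrt{|y^t|/2}$ if $y^t_a>0$, and $r^t_a\leftarrow0$ otherwise.
3. Repeat $\lceil\kappa^2\log N\rceil$ times:
   - $z^t_a\leftarrow\sum_bx_{ab}r^t_b$ for all $a,t$;
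   - $x_{ab}\leftarrow x_{ab}\,(\operatorname{avg}r^t_ar^t_b)^\theta$ for all $ab\in\mathcal S$;
   - $r^t_a\leftarrow(r^t_ay^t_a/z^t_a)^{\kappa\theta}$ whenever $y^t_a>0$.
4. Return $g^t=x\circ r^t$.

The update of $r$ is a damped ChoiceRank step. The update of $x$ strengthens a link when the fitted effects at its ends have average product above one, and weakens it otherwise.

**Theorem 5.** *Algorithm 1 returns a $\kappa$-solution. It uses $O(K(|\mathcal S|+N))$ operations per iteration and $O(|\mathcal S|+KN)$ memory.*

By (4), the choice $\kappa=d/(\sigma\varepsilon)^2$ adds $O(\varepsilon)$ to the relative error. It leads to $O(d^2\log N/(\sigma\varepsilon)^4)$ iterations on every network of arboricity $d$. An iteration is linear in the number of links when the graph is known, and quadratic in $n$ when all pairs are candidates.

## 6 Conclusion

The edge weights that ChoiceRank takes as input can be learned from node traffic. Sufficiency lets us ignore the daily effects when comparing networks, and the variation of those effects separates one network from another. For sparse networks, logarithmically many periods are necessary and sufficient.

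Two questions remain open. We have no rate for the model of Theorem 2. And although Theorem 1 identifies the network at any volume, our bound for the convex estimator requires large counts in each period.

## A Proofs of Identification

### A.1 Proof of Theorem 1

For exact traffic, let $L_y(x)=J_y(x)$. For Poisson traffic, let $P_x$ be the law of $\partial c$ when the $c_e$ are independent Poisson variables with means $x_e$, and let $L_y(x)=-\log P_x(y)$. In both cases,

$$L_y(x\circ u)=L_y(x)-\langle y,\log u\rangle+\sum_{ab}x_{ab}(u_au_b-1). \tag{5}$$

For $J_y$, this follows from (2). For $P_x$, it follows because $\prod_{ab}(u_au_b)^{c_{ab}}=\prod_au_a^{y_a}$ whenever $\partial c=y$.

Under the first model, $L_y(w\circ u)$ is almost surely finite, and hence so is $L_y(w)$. Under the second model, $L_y(w')$ is almost surely finite. The law of $y$ is the same in both, so

$$\varphi(y)=L_y(w')-L_y(w)$$

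is almost surely well defined. Under the first model, (5) gives

$$\varphi(y)=\big[L_y(w'\circ u)-L_y(w\circ u)\big]-\sum_{ab}(w'_{ab}-w_{ab})(u_au_b-1).$$

By (U), the last sum is integrable and has mean zero.

For exact traffic, the bracket equals $J_y(w'\circ u)\ge0$. For Poisson traffic, it is a log-likelihood ratio. Its negative part has expectation at most one, and its conditional mean given $u$ is the divergence of $P_{w\circ u}$ from $P_{w'\circ u}$. In both cases $\mathbf E\varphi$ exists and lies in $[0,\infty]$.

Exchanging the two models gives $\mathbf E[-\varphi]\in[0,\infty]$. Hence $\mathbf E\varphi=0$.

For exact traffic, this forces $J_y(w'\circ u)=0$, so $\partial(w'\circ u)=y=\partial(w\circ u)$ almost surely. For Poisson traffic, it forces $P_{w\circ u}=P_{w'\circ u}$ almost surely, and comparing means gives the same equality. In both cases the joint law of $(u,y)$ is unchanged.

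Finally, coordinate $a$ of this equality reads $\sum_b(w_{ab}-w'_{ab})u_b=0$. Linear independence gives $w_{ab}=w'_{ab}$ for all $b$. ∎

### A.2 Proof of Theorem 2

Let $Q_{ij}=q_ip_{ij}$ and $U=(I-Q)^{-1}$. The entries of $U$ lie in $[0,1/(1-q_0)]$. The determinant $\det(I-Q)$ is bounded, and it is positive because $Q$ has spectral radius less than one. Call a quantity *known* if the law of $(s,v)$ determines it.

**Step 1: the law of $U^\top s$ is known for every fixed $s\in\mathbf R^n$.** Fix $z\in\mathbf R^n$. Given $Q$ and the entries $s$, the variable $\langle v,z\rangle$ is a sum of independent contributions, one for each user. Its cumulants are linear in $s$, and the first is $s^\top Uz$.

Its $k$-th moment is therefore a polynomial in $s$ of degree at most $k$, whose homogeneous part of degree $k$ is $(s^\top Uz)^k$. The coefficients are bounded uniformly in $Q$, because session lengths have uniformly geometric tails.

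Since $s$ is independent of $Q$, the function $\mathbf E[\langle v,z\rangle^k\mid s]$ is obtained by averaging these coefficients. This polynomial is known on the support of $s$, and hence everywhere. So $\mathbf E(s^\top Uz)^k$ is known for all fixed $s,z\in\mathbf R^n$ and all $k$. These moments determine the law of the bounded vector $U^\top s$.

**Step 2: a change of variables.** Let $\chi$ be bounded and continuous on $\mathbf R^n$, and let $\omega$ be a continuous probability density with compact support. By Fubini's theorem and the substitution $x=U^\top s$,

$$\int\mathbf E\big[\chi(U^\top s-s)\,\omega(U^\top s)\big]\,ds=\int\mathbf E\big[\det(I-Q)\,\chi(Q^\top x)\big]\,\omega(x)\,dx .$$

The left side is known by Step 1. The expectation on the right is continuous in $x$. Letting $\omega$ concentrate at the basis vector $e_i$ shows that $\mathbf E[\det(I-Q)\chi(Q^\top e_i)]$ is known.

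The law of each row of $Q$ is therefore known under the probability measure

$$d\widetilde{\mathbf P}=\frac{\det(I-Q)}{\mathbf E\det(I-Q)}\,d\mathbf P,$$

which does not depend on the row.

**Step 3: the weights.** The positive entries of row $i$ are exactly the links out of $i$, so the graph is known. Put $m_j=\exp\widetilde{\mathbf E}\log\lambda_j$. This is positive and finite because the density of $\widetilde{\mathbf P}$ is bounded. For two links $ij$ and $ik$,

$$\widetilde{\mathbf E}\log\frac{Q_{ij}}{Q_{ik}}=\log\frac{w_{ij}m_j}{w_{ik}m_k}.$$

Hence the matrix $(w_{ij}m_j)$ is known up to row factors. ∎

## B Error Bounds

In this appendix, $C$ denotes constants that depend only on $B$. Write $\mathsf H(g,x)=\sum_e(\sqrt{g_e}-\sqrt{x_e})^2$. We use three inequalities:

$$\mathsf H(g,x)\le\mathrm{KL}(g\,\|\,x),\qquad \mathsf H(\partial g,\partial x)\le2\mathsf H(g,x),\qquad \|g-x\|_1\le\mathsf H(g,x)+2\sqrt{|x|\,\mathsf H(g,x)}. \tag{6}$$

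The first follows from $\log z\le z-1$ at $z=\sqrt{x_e/g_e}$. The second is the reverse triangle inequality at each counter. The third follows from Cauchy–Schwarz. We also use that $\sqrt{\mathsf H}$ is a metric.

### B.1 A Deterministic Bound

**Proposition 1.** *Let $u^1,\dots,u^K\in[1/B,B]^A$ satisfy $\bar u=\mathbf 1$, and put $S_{ab}=\operatorname{avg}u^t_au^t_b-1$. Suppose that for some $\sigma\in(0,1]$ and $\eta\ge0$,*

$$|S_{ab}|\le\eta\sigma^2\quad(ab\in\mathcal S),\qquad z^\top Sz\ge\sigma^2\|z\|_2^2-\eta\sigma^2\|z\|_1^2\quad(z\in\mathbf R^A). \tag{7}$$

*For $\tau\in(0,1]$, let*

$$\delta'=\delta+\frac T\kappa,\qquad \Gamma=\Big(1+\frac\eta\tau\Big)\Psi(\tau)+\frac{\delta'}{\tau\sigma^2}.$$

*Then every $\kappa$-solution satisfies $\operatorname{Err}(g)+\|\bar g-w\|_1\le C\Gamma$.*

*Proof.* Put $\Delta=\bar g-w$ and $M=\|\Delta\|_1$. Let $\tilde f^t=\bar g\circ u^t$ be the flow of the estimated network under the true effects. Define

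$$D=\operatorname{avg}\mathrm{KL}(g^t\,\|\,\tilde f^t),\qquad P=\operatorname{avg}\mathrm{KL}(\partial g^t\,\|\,y^t),\qquad \langle x,S\rangle=\sum_{ab\in\mathcal S}x_{ab}S_{ab}.$$

When $\kappa=\infty$, we have $P=0$ and read $\kappa P$ as zero.

**Step 1: the basic inequality.** By (6), $\operatorname{avg}\mathsf H(y^t,\partial f^t)\le2\delta$. Since $|\partial f^t|\le2B^2T$, it follows that $|\bar y|\le4B^2T+4\delta$.

Let $g_\circ^t$ attain $J_{y^t}(f^t)$. The function $x\mapsto\operatorname{avg}\mathrm{KL}(g_\circ^t\,\|\,x)$ is minimized at $\bar g_\circ$. So (2) gives

$$\min F_\infty\le\operatorname{avg}\mathrm{KL}(g^t_\circ\,\|\,w)=\delta+\operatorname{avg}\langle y^t,\log u^t\rangle-\langle w,S\rangle. \tag{8}$$

The right side is at most $C(T+\delta)$. Thus $\kappa P\le F_\kappa(g)\le C(T+\delta)$, and $P\le C\delta'$.

Again by (2),

$$F_\kappa(g)=D+\operatorname{avg}\langle\partial g^t,\log u^t\rangle-\langle\bar g,S\rangle+\kappa P .$$

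Combining this with (8) and the definition of a $\kappa$-solution, we obtain

$$D+\kappa P\le\delta+\frac{3|\bar y|}{\kappa}+\langle\Delta,S\rangle+\operatorname{avg}\langle y^t-\partial g^t,\log u^t\rangle .$$

By (6), the last term is at most

$$\big(P+2\sqrt{|\bar y|P}\big)\log B\le P\log B+\kappa P+\frac{|\bar y|\log^2B}{\kappa}.$$

Since $|S_{ab}|\le\min\{\eta\sigma^2,B^2\}$ on $\mathcal S$, we conclude that

$$D\le C\delta'+\min\{\eta\sigma^2,B^2\}\,M. \tag{9}$$

**Step 2: the fluctuations separate the networks.** Let

$$\nu_a=\operatorname{avg}\Big(\sqrt{(\partial g^t)_a}-\sqrt{(\partial f^t)_a}\Big)^2,\qquad \nu=\sum_a\nu_a .$$

Then $\nu\le2P+4\delta\le C\delta'$. Put $R=\delta'+\eta\sigma^2M$. By (6) and (9),

$$\operatorname{avg}\mathsf H(\partial f^t,\partial\tilde f^t)\le2\nu+4D\le CR. \tag{10}$$

Let $\Delta_a=(\Delta_{ab})_b$, with zeros outside $\mathcal S$, and let $H_a=h_a+(\partial\bar g)_a$. Then $\|\Delta_a\|_1\le H_a$, so counters with $H_a=0$ can be omitted. The inequality $(\sqrt p-\sqrt q)^2\ge(p-q)^2/(2p+2q)$ gives

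$$\Big(\sqrt{(\partial f^t)_a}-\sqrt{(\partial\tilde f^t)_a}\Big)^2\ge\frac{\langle\Delta_a,u^t\rangle^2}{2B^2H_a}.$$

By (7),

$$\operatorname{avg}\langle\Delta_a,u^t\rangle^2\ge\Delta_a^\top S\Delta_a\ge\sigma^2\|\Delta_a\|_2^2-\eta\sigma^2H_a\|\Delta_a\|_1 .$$

We sum over $a$, using (10) and $\sum_a\|\Delta_a\|_1=2M$, to get

$$\sum_{ab\in\mathcal S}\Delta_{ab}^2\Big(\frac1{H_a}+\frac1{H_b}\Big)\le\frac{CR}{\sigma^2}. \tag{11}$$

**Step 3: the mass missing from true links.** Write $m_{ab}=\min(h_a,h_b)$, $E_0=\{e:w_e>\tau m_e\}$ and $A_0=\sum_{e\in E_0}m_e$. Then

$$\Psi(\tau)=\sum_{e\notin E_0}w_e+\tau A_0 .$$

Since $\bar g\ge0$, the negative part of $\Delta$ satisfies $\Delta_e^-\le w_e$. We bound its sum over three classes of links.

- Links outside $E_0$ contribute at most $\Psi(\tau)$.
- Call $a$ *bad* if $\nu_a>h_a$. Links with a bad endpoint contribute at most $\sum_{a\text{ bad}}h_a\le\nu$.
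- At a counter that is not bad, $(\partial\bar g)_a\le2B^2h_a+2\nu_a$, so $H_a\le5B^2h_a$. Each remaining link therefore has $1/H_a+1/H_b\ge1/(5B^2m_{ab})$. By Cauchy–Schwarz and (11), these links contribute at most $C\sqrt{A_0R}/\sigma$.

Hence

$$\sum_e\Delta_e^-\le\Psi(\tau)+C\delta'+C\frac{\sqrt{A_0\delta'}}{\sigma}+C\sqrt{\eta A_0M}. \tag{12}$$

**Step 4: the total mass.** We have $\operatorname{avg}|f^t|=T+\langle w,S\rangle\le T+\eta T$. Applying (6) to $\partial g^t$ and $\partial f^t$ gives

$$|\bar g|-T\le\eta T+C\delta'+C\sqrt{T\delta'}. \tag{13}$$

Because $w_e\le m_e$, we have $\tau T\le\Psi(\tau)$. Also $\tau A_0\le\Psi(\tau)$. Each of

$$\Psi(\tau),\quad\delta',\quad\eta T,\quad\eta A_0,\quad\sqrt{T\delta'},\quad\sqrt{A_0\delta'}/\sigma$$

is therefore at most $\Gamma$. Now $M=2\sum_e\Delta_e^-+|\bar g|-T$. By (12) and (13), $M\le C\Gamma+C\sqrt{\Gamma M}$, and so $M\le C\Gamma$.

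**Step 5: the flows of the individual periods.** We have $\|\tilde f^t-f^t\|_1\le B^2M$ and $|\tilde f^t|\le B^2(T+M)$. By (6),

$$\operatorname{Err}(g)\le B^2M+D+2B\sqrt{(T+M)D}.$$

The two bounds in (9) give $D\le C\Gamma$ and $TD\le CT\delta'+\eta TM\le C\Gamma^2$. Thus $\operatorname{Err}(g)\le C\Gamma$. ∎

### B.2 Proof of Theorem 3

Let $\widehat\Sigma$ be the sample covariance matrix of the effects, normalized by $K$. Put $\eta_0=\sigma^{-2}\max_{a,b}|\widehat\Sigma_{ab}-\Sigma_{ab}|$.

The products $(u_a-1)(u_b-1)$ have sub-exponential norm at most $B^2\sigma^2$. Bernstein's inequality and a union bound (Vershynin, 2018, Chapter 2) show that the largest deviation of their sample means has expectation at most $C\sigma^2\sqrt{\log N/K}$ when $K\ge\log N$. Likewise, $\mathbf E\max_a(\bar u_a-1)^2\le C\sigma^2\log N/K$. Hence $\mathbf E\eta_0\le C\tau_0$.

Replace $u^t$ by $u^t/\bar u$ and $w$ by $w\circ\bar u$. This leaves every $f^t$ unchanged and increases $T$ and $\Psi$ by a factor of at most $B^2$. The new matrix $S$ has entries $\widehat\Sigma_{ab}/(\bar u_a\bar u_b)$. The hypotheses of Proposition 1 then hold with $(B,\sigma,\eta)$ replaced by $(B^2,\sigma/B,B^4\eta_0)$.

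The bound of the proposition is linear in $\eta$ and $\delta$, so we can take expectations. Moreover,

$$\mathbf E\|w\circ\bar u-w\|_1\le\frac{CT}{\sqrt K}\le C\frac{\tau_0}{\tau}\Psi(\tau).$$

This proves (3).

For (4), we use the charging argument of Chiba and Nishizeki (1985). Root the trees in each of the $d$ forests and charge each edge to its child endpoint. This gives

$$\sum_{ab:\,w_{ab}>0}\min(h_a,h_b)\le d\sum_ah_a=2dT,$$

so $\Psi(\tau)\le2d\tau T$. Take $\tau=\min\{1,\sqrt{\beta/d}\}$ in (3), or let $\tau\to0$ if $\beta=0$.

It remains to treat Poisson traffic. Fix $f$, let $y$ have positive probability, and let $g$ attain $J_y(f)$. The Pythagorean identity for projections onto linear families (Csiszár and Shields, 2004, Chapter 3) states that

$$\mathrm{KL}(c\,\|\,f)=\mathrm{KL}(c\,\|\,g)+\mathrm{KL}(g\,\|\,f)$$

for every flow $c$ with $\partial c=y$ that vanishes wherever $f$ does. Each such integer flow is therefore $e^{J_y(f)}$ times more likely under Poisson means $g$ than under means $f$. Summing over $c$ gives $J_y(f)\le-\log P_f(y)$.

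Consequently $\mathbf E[J_y(f)\mid f]$ is at most the entropy of $P_f$. An integer variable on $\{0,1,\dots\}$ with mean $z$ has entropy at most that of the geometric law, which is at most $1+\log(1+z)$. The means of the $y_a$ sum to at most $2B^2T$. Subadditivity of entropy and Jensen's inequality give the stated bound. ∎

### B.3 Proof of Corollary 1

Let $Z=|w\circ\lambda|$ and $\phi_i=\lambda_i/\sqrt Z$, so that $f=w\circ\phi$. We show that $u_i=\phi_i/\mathbf E\phi_i$ is regular with $\rho\le C\pi_*$. Note that $\sum_kh_k=2$ and $\sum_kh_k^2\le4\pi_*$.

On the cube $[1/B,B]^n$, both $Z$ and $\phi_i$ lie in $[B^{-2},B^2]$, and

$$\Big|\frac{\partial Z}{\partial\lambda_k}\Big|\le Bh_k,\qquad \Big|\frac{\partial\phi_i}{\partial\lambda_k}\Big|\le C(\mathbf 1_{k=i}+h_k).$$

Since $\phi_i=1$ at $\lambda=\mathbf 1$, the triangle inequality gives $\|\phi_i-1\|_{\psi_2}\le C\sigma$.

Reveal the strengths one at a time. The $k$-th martingale increment of $\phi_i$ has $L^2$ norm at most $C\sigma(\mathbf 1_{k=i}+h_k)$. By orthogonality of the increments, for $i\ne j$,

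$$|\operatorname{Cov}(\phi_i,\phi_j)|\le C\sigma^2\Big(h_i+h_j+\sum_kh_k^2\Big)\le C\sigma^2\pi_* .$$

In the same way, $\operatorname{Var}Z\le C\sigma^2\pi_*$. Since $\mathbf EZ=1$, we get $\|\phi_i-\lambda_i\|_{L^2}\le C\sigma\sqrt{\pi_*}$. Thus $\operatorname{Var}\phi_i\ge\sigma^2/4$ whenever $\pi_*\le c_0$, for some $c_0>0$ that depends only on $B$.

Put $\sigma'=\sigma/(2B^2)$, and let $\Sigma$ be diagonal with entries $\max\{\operatorname{Var}u_i,\sigma'^2\}$. Its diagonal equals that of the covariance matrix if $\pi_*\le c_0$. Otherwise the two differ by at most $\sigma'^2\le\sigma'^2\pi_*/c_0$. So $u$ is $(C,\sigma',C\pi_*)$-regular.

Apply (4) to the network $w\circ\mathbf E\phi$. It has the same support as $w$ and mass at most $B^4$. Here $\delta=0$ and $\beta\le C/K$, which gives the result. ∎

## C Proof of the Lower Bound

All constants in this appendix are universal.

**Step 1: many distant graphs.** Divide each side into $d$ blocks of size $\ell$. Join each of the $d^2$ pairs of blocks by an independent, uniformly random perfect matching. The result is a $d$-regular bipartite graph with $nd$ edges.

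One matching contains $k$ prescribed edges with probability at most $(\ell-k)!/\ell!\le(e/\ell)^k$. The probability of sharing at least $nd/2$ edges with a fixed graph of this kind is therefore at most

$$2^{nd}(e/\ell)^{nd/2}\le\ell^{-nd/4},$$

since $\ell\ge120>(4e)^2$. Greedy selection gives a family $\mathcal G$ of at least $\ell^{nd/4}$ graphs, any two of which share fewer than $nd/2$ edges. Let $P_G$ be the biadjacency matrix of $G$ divided by $d$.

**Step 2: the networks.** For every $n$, there is a 3-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt2$ (Marcus et al., 2018). Let $P_0$ be this matrix divided by three. For $\alpha\in(0,1/2]$, put

$$w^G=(1-\alpha)P_0+\alpha P_G,\qquad H_G=\begin{pmatrix}I&w^G\\(w^G)^\top&I\end{pmatrix}.$$

Each $w^G$ is doubly stochastic, has mass $T=n$, and has maximum degree at most $d+3$. Every $H_G$ annihilates $(\mathbf 1,-\mathbf 1)$. On the orthogonal complement $\mathcal V$ of this vector, its eigenvalues lie between $(1-2\sqrt2/3)/2$ and $2$. For distinct $G,G'\in\mathcal G$,

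$$\|w^G-w^{G'}\|_1\ge\alpha n,\qquad \|H_G-H_{G'}\|_F^2\le4\alpha^2n/d. \tag{14}$$

**Step 3: a Gaussian testing problem.** The divergence between $\mathcal N(0,H_G^2)$ and $\mathcal N(0,H_{G'}^2)$ on $\mathcal V$ is $\frac12\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $H_{G'}^{-1}H_G^2H_{G'}^{-1}$. They are bounded away from zero. The divergence is thus at most

$$C\sum_i(\mu_i-1)^2\le C\|H_G-H_{G'}\|_F^2\le C\alpha^2n/d .$$

Choose $\alpha=c_1\min\{1,d\sqrt{\log\ell/K}\}$ with $c_1$ small. The divergence for $K$ samples is then at most $\frac14\log|\mathcal G|$. By Fano's inequality, every test for a uniformly random $G\in\mathcal G$ errs with probability at least $1/2$.

**Step 4: transfer to traffic.** Let $\xi$ be a standard Gaussian vector in $\mathbf R^{2n}$, and first take effects $e^{s\xi}$ for small $s>0$. The traffic is $y=\nabla\Phi(s\xi)$, where $\Phi(x)=\sum_{ab}w^G_{ab}e^{x_a+x_b}$.

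The function $\Phi$ is constant along $(\mathbf 1,-\mathbf 1)$ and has a positive definite Hessian on $\mathcal V$. Also $\nabla\Phi(0)=\mathbf 1$ and $\nabla^2\Phi(0)=H_G$. So $x\mapsto(\nabla\Phi(sx)-\mathbf 1)/s$ is a diffeomorphism from $\mathcal V$ onto an open subset of $\mathcal V$. As $s\to0$, it converges to $x\mapsto H_Gx$ in $C^1$ on compact sets.

By the change-of-variables formula, the density of $(y-\mathbf 1)/s$ converges pointwise to that of $\mathcal N(0,H_G^2)$. Scheffé's lemma gives convergence in total variation.

To obtain regular effects, clip each $\xi_a$ to $[-1/s,1/s]$ and divide $e^{s\xi_a}$ by its mean. Clipping alters the sample with probability tending to zero. The division multiplies $y$ by a known constant. The resulting effects are independent, lie in $[e^{-2},e]$, and have mean one and variance $(1+o(1))s^2$. They satisfy $\|u_a-1\|_{\psi_2}=O(s)$. For small $s$, they are $(B,s/2,0)$-regular with a universal $B$.

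Since $\mathcal G$ and $K$ are finite, for small $s$ every test based on the traffic errs with probability at least $1/3$. Given an estimator $g$, consider the test that selects the $w^G$ nearest to $\bar g$. By (14), some $G$ has $\mathbf E\|\bar g-w^G\|_1\ge\alpha n/6$. Finally,

$$\operatorname{Err}(g)\ge\|\bar g-w^G\|_1-\operatorname{avg}\|f^t-w^G\|_1,$$

and the expectation of the last term tends to zero with $s$. This proves the first claim of Theorem 4.

Stationary distributions are functions of the traffic, and $f^t/|f^t|\to w^G/n$ in $L^1$ as $s\to0$. The same argument therefore proves the second claim. ∎

## D Convergence of the Algorithm

We prove Theorem 5 with the standard argument for relatively smooth functions (Bauschke et al., 2017; Lu et al., 2018).

Call a coordinate $(t,ab)$ *active* if $y^t_a>0$ and $y^t_b>0$. Flows with traffic $y^t$ vanish on inactive coordinates, and so do the iterates. We work on the active coordinates, where the iterates are positive. Every counter with positive traffic has an active link, so all divisions are defined.

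Let $\mathcal D(g',g)=\operatorname{avg}\mathrm{KL}(g'^t\,\|\,g^t)$, and use the inner product that averages over periods. The gradient of $F=F_\kappa$ is

$$\nabla F(g)^t_e=\log\frac{g^t_e}{\bar g_e}+\kappa\sum_{a\in e}\log\frac{(\partial g^t)_a}{y^t_a}.$$

A direct computation gives

$$F(g')-F(g)-\langle\nabla F(g),g'-g\rangle=\mathcal D(g',g)-\mathrm{KL}(\bar g'\,\|\,\bar g)+\kappa\operatorname{avg}\mathrm{KL}(\partial g'^t\,\|\,\partial g^t).$$

By the log-sum inequality, the right side lies between $0$ and $(1+2\kappa)\mathcal D(g',g)=\mathcal D(g',g)/\theta$. The lower bound shows that $F$ is convex.

For $g^t=x\circ r^t$, we have $(\partial g^t)_a=r^t_az^t_a$. Since $1-\theta=2\kappa\theta$, one iteration of the algorithm is exactly the map $g\mapsto g^+=g\exp(-\theta\nabla F(g))$. For any $g^*$ supported on active coordinates,

$$\theta\langle\nabla F(g),g^+-g^*\rangle=\mathcal D(g^*,g)-\mathcal D(g^*,g^+)-\mathcal D(g^+,g).$$

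Combining this identity with the upper bound at $g'=g^+$ and the lower bound at $g'=g^*$ gives

$$F(g^+)\le F(g^*)+\frac{\mathcal D(g^*,g)-\mathcal D(g^*,g^+)}{\theta}. \tag{15}$$

Taking $g^*=g$ shows that $F$ does not increase.

Now let $g^*$ minimize $F_\infty$. It exists because the feasible set is nonempty and compact, and the objective is continuous on it. The mass of $g^{*t}$ is $|y^t|/2$. The initial flow $g_0^t$ equals $|y^t|/(2|\mathcal S|)$ on each active coordinate. Hence

$$\mathcal D(g^*,g_0)\le\tfrac12|\bar y|\log|\mathcal S|\le|\bar y|\log N .$$

Summing (15) over $k=\lceil\kappa^2\log N\rceil$ iterations, we obtain

$$F(g_k)\le\min F_\infty+\frac{(1+2\kappa)|\bar y|\log N}{k}\le\min F_\infty+\frac{3|\bar y|}{\kappa}.$$

The operation and memory counts follow from the description of the algorithm. ∎
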